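\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\D}{\mathrm D}

\title{Integrality gaps and near-tight relaxations for the generalized maximal covering location problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized maximal covering location problem (GMCLP), $p$ facilities are opened so as to maximize the total weight of the covered customers, and weights may have either sign. The standard linear programming (LP) relaxation is very weak. Lv, Yu, Liang, Chen, and Dai observed that presolving and two-customer inequalities remove most of its gap on random planar instances. We determine the order of these gaps and construct a relaxation that is near tight.

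Consider $M$ candidate sites and $N$ customers per unit area, symmetric random weights, and $p$ proportional to the area, and let $T=\min\{M,\sqrt N\}$. The ratio of the expected LP bound to the expected optimum is $\Theta(\sqrt N)$ for the standard relaxation, $\Theta(T)$ after presolving, and $\Theta(\sqrt{\log T})$ with the two-customer inequalities. With \emph{all} valid inequalities on at most $k$ customers, it is still $\Omega(\sqrt{\log T}/k)$. In contrast, a compact extended formulation based on Delaunay triangulations has ratio $O(1)$, and for every $\varepsilon>0$ it can be strengthened to ratio $1+\varepsilon$ while keeping cubic size. The upper bounds come from estimates that hold for arbitrary locations. One of them extends the Ajtai--Koml\'os--Tusn\'ady matching bound from Euclidean length to crossing numbers.
\end{abstract}

\section{Introduction}

The maximal covering location problem (MCLP) of Church and ReVelle \cite{CR} asks for $p$ facilities, chosen among given candidate sites, that cover customers of the largest possible total weight. The problem is known to be ``integer friendly'' \cite{ReVelle}. Its linear programming (LP) bound is usually almost tight and never exceeds the optimum by more than a factor $e/(e-1)$ \cite{AS}. Exact methods that handle millions of customers rely on this strong bound \cite{CFL}.

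When facilities benefit some customers and harm others, the weights have both signs. This is the generalized maximal covering location problem (GMCLP) of Berman, Drezner, and Wesolowsky \cite{BDW}, and it is no longer integer friendly. Lv, Yu, Liang, Chen, and Dai \cite{Lv} report average LP gaps of about $700\%$ on random planar instances in which half of the weights are negative. They introduce two presolving techniques, isomorphic aggregation and dominance reduction, and a family of cuts, the two-customer inequalities. With these, their solver closes about $98\%$ of that gap at the root node.

The theorems of \cite{Lv} compare LP bounds with one another, but do not bound their distance from the integer optimum. This leaves three questions. How large is the remaining gap? Would inequalities on three, four, or more customers remove it? Is there any compact LP relaxation that stays near tight as the instances grow?

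\subsection{Contributions and outlines}

We answer the three questions for the random planar model behind these experiments. With $M$ sites and $N$ customers per unit area and $T=\min\{M,\sqrt N\}$, Theorem~\ref{main} gives the following ratios of the expected LP bound to the expected optimum.
\begin{center}
\begin{tabular}{ll}
\toprule
Relaxation & Ratio\\
\midrule
standard formulation & $\Theta(\sqrt N)$\\
isomorphic aggregation and dominance reduction & $\Theta(T)$\\
two-customer inequalities & $\Theta(\sqrt{\log T})$\\
all inequalities on $k$ customers, $k\ge2$ fixed & $\Theta(\sqrt{\log T})$\\
Delaunay constraints (new) & $\Theta(1)$\\
Delaunay constraints and inequalities on $k(\varepsilon)$ customers & $\le1+\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
Three results lie behind this table.
\begin{itemize}
\item Randomly signed points in the plane, in any position, admit a fractional matching of opposite signs that crosses each of $m$ given circles $O(\sqrt{n\log m})$ times, where $n$ is the number of points (Theorem~\ref{crossing}). As a consequence, the two-customer inequalities reduce the ratio exponentially.
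\item No family of valid inequalities on a bounded number of customers improves on the two-customer inequalities by more than a constant factor, however it uses the facility variables (Theorem~\ref{barrier}).
\item This barrier is removed by an extended formulation that has one extra equation per customer and two extra inequalities. Once these are present, inequalities on a bounded number of customers bring the ratio arbitrarily close to $1$, uniformly in the instance size (Theorem~\ref{delaunay}).
\end{itemize}

Section~\ref{sec:model} defines the relaxations and states the main theorem. Sections~\ref{sec:pre}--\ref{sec:del} treat the relaxations in turn. Section~\ref{sec:uniform} completes the proof, and Section~\ref{sec:end} concludes.

\subsection{Literature review}

After complementing the variables, the GMCLP is a multilinear $0$--$1$ problem with a cardinality constraint, and the two-customer inequalities become the 2-link inequalities of Crama and Rodr\'iguez-Heck \cite{CRH}. Convex hulls are known in special cases, such as two monomials with cardinality constraints \cite{CDG} and certain acyclic hypergraphs without them \cite{DPK}. Dey, Molinaro, and Wang \cite{DMW} study how well sparse inequalities approximate general polytopes. A classical probabilistic analysis of an LP bound in location theory is that of Ahn et al.\ \cite{ACCF} for the $k$-median problem. We know of no such analysis for covering with signed weights.

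Ajtai, Koml\'os, and Tusn\'ady \cite{AKT} proved that the shortest matching between two samples of $n$ uniform points in the unit square has length of order $\sqrt{n\log n}$. The upper bound holds for arbitrary distributions \cite{Tal} and for randomly split point sets \cite{BL}. Length is an average of the number of crossings with a line. Since the LP can concentrate its mass on any circles, we need to bound the maximum number of crossings instead. Chazelle and Welzl \cite{CW} control this maximum for matchings that need not respect signs. Our proof of Theorem~\ref{crossing} adapts the idea of bounding resistance through isoperimetry, as in Benjamini and Kozma \cite{BK}.

The short inclusion--exclusion formula used in Section~\ref{sec:del} is due to Naiman and Wynn \cite{NW}; see also Kratky \cite{Kratky} and Edelsbrunner \cite{Edels}. That section also uses the shifting technique of Hochbaum and Maass \cite{HM}.

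\section{LP relaxations and their integrality gaps}\label{sec:model}

\subsection{Problem formulation}

We scale the coverage distance to $1$ and use the following notation:
\begin{itemize}
\item $\I$ and $\J$: the candidate sites and the customers, all points in the plane;
\item $\I_j$: the sites whose closed unit disk contains customer $j$;
\item $w_j\in[-1,1]$: the weight of customer $j$;
\item $p\le|\I|$: the number of facilities to open.
\end{itemize}
We write $a(S)=\sum_{i\in S}a_i$. For $y\in[0,1]^\I$, let $\underline x_j=\max_{i\in\I_j}y_i$ (zero if $\I_j=\varnothing$) and $\overline x_j=\min\{1,y(\I_j)\}$. The GMCLP is
\[
z=\max\{w^\top x:(x,y)\in X\},\qquad X=\{(x,y):y\in\{0,1\}^\I,\ y(\I)=p,\ x=\overline x\}.
\]
We consider five relaxations of $X$.
\begin{itemize}
\item $P_\LP$ is defined by $y\in[0,1]^\I$, $y(\I)=p$, and $\underline x\le x\le\overline x$.
\item $P_\DR$ adds the dominance inequalities $x_j\le x_r$ for $\I_j\subseteq\I_r$. These imply isomorphic aggregation, that is, $x_j=x_r$ for $\I_j=\I_r$.
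\item $P_\TC$ adds the two-customer inequalities $x_j\le x_r+y(\I_j\setminus\I_r)$ for all $j,r$.
\item $P_k$, $k\ge2$, is defined by all linear inequalities valid for $X$ that contain at most $k$ of the $x$-variables. Equivalently, $(x,y)\in P_k$ if for each $K\subseteq\J$ with $|K|\le k$ there is a random set $S$ of $p$ sites with
\begin{equation}\label{local}
\Pr(i\in S)=y_i\quad(i\in\I),\qquad\Pr(S\cap\I_j\ne\varnothing)=x_j\quad(j\in K).
\end{equation}
In particular, $P_k\subseteq P_\TC$.
\item $P_\D$ consists of the points of $P_\TC$ for which there are $u_\sigma\ge0$, indexed by pairs and triples of sites, that satisfy the \emph{Delaunay constraints}
\begin{equation}\label{delcons}
\begin{gathered}
x_j=y(\I_j)-\sum_{\sigma\subseteq\I_j,\,|\sigma|=2}u_\sigma+\sum_{\sigma\subseteq\I_j,\,|\sigma|=3}u_\sigma\qquad(j\in\J),\\
\sum_{|\sigma|=2}u_\sigma\le3p,\qquad\sum_{|\sigma|=3}u_\sigma\le2p.
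\end{gathered}
\end{equation}
Proposition~\ref{valid} shows that $X\subseteq P_\D$.
\end{itemize}
The maxima of $w^\top x$ over these sets are $z_\LP,z_\DR,z_\TC,z_k,z_\D$, and the maximum over $P_\D\cap P_k$ is $z_{\D,k}$. We write $z(w')$, and so on, when another weight vector is used.

\begin{remark}
In \cite{BDW,Lv}, the bound $x_j\le\overline x_j$ is imposed only for $w_j\ge0$, and $x_j\ge\underline x_j$ only for $w_j<0$. This gives the same values $z_\LP,z_\DR,z_\TC$. Indeed, clipping each $x_j$ to $[\underline x_j,\overline x_j]$ does not decrease the objective. It also preserves the dominance and two-customer inequalities, because these hold for $\underline x$ and $\overline x$ and are closed under componentwise maxima and minima.
\end{remark}

\subsection{Random instances}

A \emph{square} is an integer translate $Q$ of $[0,1)^2$. Let $\J_Q$ be the set of customers in $Q$, and $\I_Q=\bigcup_{j\in\J_Q}\I_j$. Each site belongs to at most nine sets $\I_Q$. We use two models, and in both we put $T=\min\{M,\sqrt N\}$.

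In an \emph{$(A,M,N)$-instance}, the locations are fixed and arbitrary, and the weights are independent. The weights vanish identically outside $A$ given squares, each of which has $|\I_Q|\le M$ and $|\J_Q|\le N$. We assume $T\ge2$.

A \emph{uniform instance} has integer parameters $L,M,N$ and a constant $\kappa\ge1$. There are $ML^2$ sites and $NL^2$ customers, all independent and uniform in $[0,L)^2$. The weights are independent of each other and of the locations, and have a common symmetric distribution with $\E w_j^2\ge1/\kappa$. Finally, $L^2/\kappa\le p\le\kappa L^2$. This models the balanced groups of testset T2 in \cite{Lv}, where $p/L^2$ lies between $0.23$ and $0.87$. We draw the signs independently instead of making exactly half of them negative.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute, except that for uniform instances they may depend on $\kappa$. We write $f\asymp g$ for $cg\le f\le Cg$. Uniform instances are always assumed to have $L,T\ge C_0$, where $C_0$ is large and depends only on $\kappa$.

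\begin{theorem}\label{main}
Uniform instances satisfy the following.
\begin{itemize}
\item[(i)] $\E z\asymp p\sqrt N$.
\item[(ii)] $\E z_\LP\asymp\sqrt N\,\E z$ and $\E z_\DR\asymp T\,\E z$.
\item[(iii)] $\E z_\TC\asymp\sqrt{\log T}\,\E z$, and $\E z_k\ge(c/k)\sqrt{\log T}\,\E z$ for every $k\ge2$.
\item[(iv)] $\E z_\D\asymp\E z$. For every $\varepsilon>0$ there is a $k$, depending only on $\varepsilon$ and $\kappa$, such that $\E z_{\D,k}\le(1+\varepsilon)\E z$.
\end{itemize}
\end{theorem}

The lower bounds use one elementary fact. For a region $O\subseteq[0,L)^2$, let $w(O)$ be the total weight of the customers in $O$.

\begin{observation}\label{moment}
In a uniform instance, if $O$ has area $a$ and $Na$ is bounded below by a positive constant, then $w(O)$ is symmetric and $\E|w(O)|\ge c\sqrt{Na}$.
\end{observation}

This follows from H\"older's inequality, since $\E w(O)^2\ge Na/\kappa$ and $\E w(O)^4\le Na+3(Na)^2$.

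\section{Isomorphic aggregation and dominance reduction}\label{sec:pre}

Divide $\J_Q$ into classes of customers with the same set $\I_j$, and let $W_Q$ be the sum of the absolute values of the class weights. Every point of $P_\DR$ is constant on classes, so
\begin{equation}\label{agg}
\Big|\sum_{j\in\J_Q}w_jx_j\Big|\le W_Q\qquad\text{for }(x,y)\in P_\DR.
\end{equation}
A family of $m$ disks produces at most $m^2-m+2$ classes. For fixed locations and independent weights with mean zero and variance at most $1$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{aggmoment}
\E W_Q^2\le|\J_Q|\cdot\min\{|\J_Q|,\ |\I_Q|^2-|\I_Q|+2\}.
\end{equation}
In an $(A,M,N)$-instance this is at most $T^2N$. The next theorem shows that the resulting bound, which uses only aggregation, has the right order even with all dominance inequalities.

\begin{theorem}\label{presolve}
An $(A,M,N)$-instance with mean-zero weights has $\E z_\DR\le AT\sqrt N$. A uniform instance has $\E z_\LP\ge cpN$ and $\E z_\DR\ge cpT\sqrt N$.
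\end{theorem}
\begin{proof}
The upper bound follows from \eqref{agg} and \eqref{aggmoment}. For the lower bounds, take $y_i=p/|\I|\le\kappa/M$. A customer with $|\I_j|\ge M$ then has $\overline x_j-\underline x_j\ge1/(2\kappa)$. In expectation, a constant fraction of the customers have this property. Setting $x_j=\overline x_j$ if $w_j>0$, and $x_j=\underline x_j$ otherwise, proves $\E z_\LP\ge cpN$.

For $z_\DR$, call the first $\lceil TL^2\rceil$ sites \emph{coarse}. The \emph{pattern} of a point is the set of coarse sites that cover it. Let $B$ be a large constant, and let $v$ range over a grid of spacing $B/T$ in $[2,L-2]^2$. Let $O_v$ be the disk of radius $1/(BT)$ about $v$. Call $v$ \emph{good} if
\begin{itemize}
\item[(a)] the unit circle of no coarse site meets $O_v$;
\item[(b)] the pattern of $v$ is not contained in that of another grid point;
\item[(c)] at least $M$ sites lie within distance $3/4$ of $v$.
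\end{itemize}
Condition (a) fails with probability at most $8\pi/B$. If two unit disks have centers at distance $d\le2$, their set difference has area at least $d$. Grid points at distance greater than $2$ have disjoint patterns. Hence (b) fails with probability at most $e^{-\pi T}+\sum_{a\in\mathbb Z^2\setminus\{0\}}e^{-B|a|}$. Condition (c) fails with probability $O(1/M)$. So $v$ is good with probability at least $1/2$.

Set $x_j=\overline x_j$ if the pattern of $j$ contains the pattern of some good $v$ with $w(O_v)>0$, and $x_j=\underline x_j$ otherwise. This point lies in $P_\DR$.

Condition on the locations. If $j$ lies in no $O_v$ with $v$ good, then $x_j$ is independent of $w_j$, so $\E w_jx_j=0$. If $j\in O_v$ with $v$ good, then (a) and (b) give
\[
x_j=\underline x_j+(\overline x_j-\underline x_j)\,\one[w(O_v)>0].
\]
The numbers $\E\,w_j\one[w(O_v)>0]$, $j\in O_v$, are equal and add up to $\E|w(O_v)|/2$. By (c), these customers contribute at least $\E|w(O_v)|/(4\kappa)$. Averaged over the customer locations, this is at least $c\sqrt N/T$ by Observation~\ref{moment}. There are at least $cpT^2$ grid points, and the bound follows.
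\end{proof}

\section{Two-customer inequalities}\label{sec:tc}

The two-customer inequalities allow a positive weight to be canceled against a negative one, at a price of at most $y_i$ for each circle $i$ that separates the two customers. To bound $z_\TC$, we therefore move the weights along paths that put little net load on every circle.

\subsection{Routing in an arrangement of circles}

In this subsection, $\J$ is any set of $n$ points, and $\I$ indexes $m\ge2$ closed disks of arbitrary radii. Let $\Lambda=\sqrt{\log m}$.

Fix a line $\Gamma$. Give each of the $m$ boundary circles a \emph{partner}, a new circle that crosses both it and $\Gamma$. Slightly enlarging the disks does not change the sets $\I_j$. So we may assume that no two of the $2m+1$ curves are tangent, no three share a point, and none passes through a point of $\J$.

The $2m$ circles divide the plane into faces, open arcs, and vertices. We regard the faces as the nodes of a graph, and each arc as an edge between the faces on its two sides. Let $E_i$ be the set of arcs on circle $i$, and let $i(e)$ be the circle that carries arc $e$.

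Suppose that the circles have weights $\gamma_i>0$, with equal weights on partners. Let $\omega(e)$ be the sum of the weights of the two circles that cross $i(e)$ at the ends of $e$; one circle may be counted twice. For a set $\C$ of circles, let $E(\C)$ consist of the arcs for which these two circles and $i(e)$ all belong to $\C$. Two circles cross at most twice, so
\begin{equation}\label{width}
\omega(E_i\cap E(\C))\le4\gamma(\C)\qquad\text{for every }i.
\end{equation}
For a set $\F$ of faces, let $\partial\F$ be the set of arcs with exactly one side in $\F$. Let $\C(\F)$ be the set of circles that meet the closure of $\bigcup\F$. Clearly $\partial\F\subseteq E(\C(\F))$. We start with an isoperimetric inequality.

\begin{lemma}\label{iso}
If no face of $\F$ meets $\Gamma$, then $\omega(\partial\F)\ge\gamma(\C(\F))/2$.
\end{lemma}
\begin{proof}
Let $U$ be the closure of $\bigcup\F$. By general position, $U$ misses $\Gamma$, so none of the new circles is contained in $U$. If an original circle is contained in $U$, its partner meets $U$. Hence the circles that meet $U$ without being contained in it carry at least half of $\gamma(\C(\F))$.

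Take such a circle $i$ and walk along it from a point outside $U$ to the first point $v\in U$. Each open arc is contained in $U$ or disjoint from it, so $v$ is a vertex. The two faces beside the arc just traversed are not in $\F$, whereas one of the two faces ahead is. Thus an arc of the other circle through $v$ belongs to $\partial\F$, and its end $v$ contributes $\gamma_i$ to $\omega(\partial\F)$. Different circles $i$ give different contributions.
\end{proof}

\begin{lemma}\label{paths}
For each $j\in\J$ there is a random simple path from the face of $j$ to the unbounded face such that, with $\phi_j(e)$ the probability that it uses $e$, every circle $i$ satisfies
\begin{equation}\label{pathbound}
\sum_{e\in E_i}\Big(\sum_j\phi_j(e)^2\Big)^{1/2}+\Lambda\Big(\sum_j\phi_j(E_i)^2\Big)^{1/2}\le C\Lambda\sqrt n.
\end{equation}
\end{lemma}
\begin{proof}
The maximum over $i$ of the left side equals the maximum of
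\[
\sum_j\sum_e\phi_j(e)\ell_j(e),\qquad\text{where }\ell_j(e)=\alpha_{ej}+\Lambda\beta_{i(e)j},
\]
over the following compact convex set of $(\alpha,\beta)\ge0$: for some probability vector $y$ on the $2m$ circles, $\sum_j\alpha_{ej}^2\le y_{i(e)}^2$ for all $e$, and $\sum_j\beta_{ij}^2\le y_i^2$ for all $i$. By the minimax theorem, we may fix such $\alpha,\beta,y$. It then suffices to find a path for each $j$ so that their lengths, measured by the respective $\ell_j$, add up to at most $C\Lambda\sqrt n$.

The path of $j$ goes to a nearest face that meets $\Gamma$ and then follows $\Gamma$ to the unbounded face. The line $\Gamma$ meets at most two arcs of each circle. So the second parts have total length at most $\sum_i2(1+\Lambda)y_i\sqrt n\le C\Lambda\sqrt n$. Let $\tau_j$ be the length of the first part.

For partners $i,i'$, put $\gamma_i=\gamma_{i'}=y_i+y_{i'}+1/m$. These weights add up to $4$. Define
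\[
U_j=\sum_e\frac{\omega(e)\alpha_{ej}^2}{\gamma_{i(e)}},\qquad V_j=\sum_i\frac{\beta_{ij}^2}{\gamma_i}.
\]
By \eqref{width}, we have $\sum_jU_j\le\sum_e\omega(e)\gamma_{i(e)}\le64$. Also $\sum_jV_j\le4$. By the Cauchy--Schwarz inequality, it is therefore enough to prove
\begin{equation}\label{tau}
\tau_j\le C\Lambda\big(\sqrt{U_j}+\sqrt{V_j}\big).
\end{equation}

Fix $j$. For $0\le t<\tau_j$, let $\F_t$ be the set of faces within $\ell_j$-distance $t$ of the face of $j$. The number $\gamma(\C(\F_t))$ is nondecreasing in $t$ and lies in $[1/m,4]$. For $g\in\{2,1,\frac12,\dots\}$, let \emph{phase $g$} be the interval of times at which it lies in $(g,2g]$. At most $C\Lambda^2$ phases are nonempty.

Let $t_g$ be the length of phase $g$, and let $\C_g$ be the largest set $\C(\F_t)$ in this phase. An arc $e$ belongs to $\partial\F_t$ for a total time of at most $\ell_j(e)$. Write the part of this time that falls in phase $g$ as $\theta_g(e)\ell_j(e)$, with $\sum_g\theta_g(e)\le1$. Let $U_{jg}$ be the sum defining $U_j$ with each term multiplied by $\theta_g(e)$. Integrating Lemma~\ref{iso} over the phase, and then using the Cauchy--Schwarz inequality and \eqref{width}, we obtain
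\begin{align*}
\frac{g\,t_g}2&\le\sum_{e\in E(\C_g)}\omega(e)\theta_g(e)\big(\alpha_{ej}+\Lambda\beta_{i(e)j}\big)\\
&\le\Big(\sum_{e\in E(\C_g)}\omega(e)\gamma_{i(e)}\Big)^{1/2}\sqrt{U_{jg}}+8g\Lambda\sum_{i\in\C_g}\beta_{ij}
\ \le\ 4g\sqrt{U_{jg}}+8g\Lambda\sqrt{2gV_j}.
\end{align*}
Thus $t_g\le8\sqrt{U_{jg}}+16\Lambda\sqrt{2gV_j}$. Since $\sum_gU_{jg}\le U_j$, the first terms add up to at most $C\Lambda\sqrt{U_j}$ over the nonempty phases. The second terms form a geometric series. This proves \eqref{tau}.
\end{proof}

\begin{theorem}\label{crossing}
Let $\xi_j$, $j\in\J$, be independent with mean zero, each taking values in an interval of length $2$. Let $Z$ be the maximum of $\xi^\top x$ over all $(x,y)$ with
\[
y\ge0,\qquad y(\I)\le1,\qquad|x_j|\le y(\I_j),\qquad|x_j-x_r|\le y(\I_j\triangle\I_r)\quad(j,r\in\J).
\]
Then $\Pr\big(Z>C\sqrt n(\sqrt{\log m}+t)\big)\le e^{-t^2}$ for all $t\ge0$.
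\end{theorem}
\begin{proof}
Orient the edges, and let $\psi_j(e)$ be the expected signed use of $e$ by the path of Lemma~\ref{paths}. Then $|\psi_j(e)|\le\phi_j(e)$.

Take a feasible $(x,y)$ and add an index $0$ with $\I_0=\varnothing$ and $x_0=0$. For a face that lies in exactly the disks of $S\subseteq\I$, set $f=\min_{j\in\J\cup\{0\}}\{x_j+y(S\triangle\I_j)\}$. Then $f=x_j$ on the face of $j$, and $f=0$ on the unbounded face. Moreover, $f$ changes by at most $y_i$ across an original circle $i$, and does not change across a new circle. Summing the changes of $f$ along the paths gives
\[
\xi^\top x\le\sum_{i\in\I}y_iZ_i\le\max_{i\in\I}Z_i,\qquad\text{where }Z_i=\sum_{e\in E_i}\Big|\sum_j\xi_j\psi_j(e)\Big|.
\]
The first term of \eqref{pathbound} shows that $\E Z_i\le C\Lambda\sqrt n$. Changing $\xi_j$ changes $Z_i$ by at most $2\phi_j(E_i)$, and the second term of \eqref{pathbound} gives $\sum_j\phi_j(E_i)^2\le Cn$. By the bounded differences inequality, $\Pr(Z_i>\E Z_i+u)\le e^{-cu^2/n}$. A union bound over $\I$ finishes the proof.
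\end{proof}

\begin{remark}
Suppose that $\xi_j=\pm1$. Consider fractional matchings between positive and negative points, with the surplus matched to a point outside all disks. By LP duality, $Z$ is the minimum over these matchings of the largest mass separated by one circle. This is the matching statement of the introduction.
\end{remark}

\subsection{How far two-customer inequalities strengthen the LP relaxation}

We now apply Theorem~\ref{crossing} in each square. The weights need not have mean zero.

\begin{theorem}\label{tc}
In an $(A,M,N)$-instance, let $\bar w=\E w$. Then
\[
\E\max_{(x,y)\in P_\TC}|(w-\bar w)^\top x|\le\Delta,\qquad\text{where }\Delta=\big(A+Cp\sqrt{\log T}\big)\sqrt N.
\]
\end{theorem}
\begin{proof}
Let $\xi=w-\bar w$ and fix a square $Q$. Merge the disks of $\I_Q$ that contain the same customers of $Q$, adding their $y$-values. Disks have VC dimension $3$, so at most $\min\{M,(N+1)^3\}\le T^C$ disks remain. Let $Z_Q$ be the maximum in Theorem~\ref{crossing} for these disks and $\J_Q$, and form $W_Q$ with the weights $\xi$. By scaling and \eqref{agg}, every point of $P_\TC$ satisfies
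\[
\Big|\sum_{j\in\J_Q}\xi_jx_j\Big|\le\min\{y(\I_Q)Z_Q,\ W_Q\}.
\]
We have $Z_Q\le C\sqrt{N\log T}$ outside an event of probability at most $T^{-2}$. Since $\E W_Q^2\le T^2N$, the contribution of $W_Q$ on that event has expectation at most $\sqrt N$. It remains to sum over $Q$, using $\sum_Qy(\I_Q)\le9p$.
\end{proof}

\begin{corollary}
In an $(A,M,N)$-instance, $|\E z_\TC-z_\TC(\bar w)|\le\Delta$. If $\bar w\ge0$, then $\E z_\TC\le\frac e{e-1}\E z+\Delta$.
\end{corollary}
\begin{proof}
The first claim is immediate. For the second, use $z_\TC(\bar w)\le z_\LP(\bar w)\le\frac e{e-1}z(\bar w)$ \cite{AS} and $z(\bar w)\le\E z$.
\end{proof}

In summary, up to the error $\Delta$, the two-customer inequalities replace the weights by their means. This is consistent with \cite[Table~3]{Lv}. There, over $99\%$ of the gap is closed when positive weights predominate, but only $52\%$ when nine tenths of the weights are negative.

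\section{$k$-customer inequalities}\label{sec:k}

We now show that the factor $\sqrt{\log T}$ survives all inequalities on $k$ customers. The main step is to place a scaled copy of every Lipschitz function on a grid inside $P_k$.

\subsection{A local configuration of sites}

Let $B_r$ be the closed disk of radius $r$ about the origin. Let $n_1,n_2,n_3$ be unit vectors with sum zero, and let $n_s^\perp$ be a unit vector orthogonal to $n_s$. On $B_{1/10}$, define
\[
d_s(v)=\langle v,n_s\rangle+1-\sqrt{1-\langle v,n_s^\perp\rangle^2}.
\]
For $|t|\le1/5$, the unit disk about $(t-1)n_s$ contains $v$ exactly when $d_s(v)\le t$. We have $|d_s|\le1/8$ and $|\nabla d_s-n_s|\le1/8$. For any vector $e$ and $s\ne s'$, both $\max_s\langle e,n_s\rangle$ and $\max\{|\langle e,n_s\rangle|,|\langle e,n_{s'}\rangle|\}$ are at least $|e|/2$. Consequently,
\begin{align}
|v-v'|&\le3\max_{s}\big(d_s(v)-d_s(v')\big),\label{one}\\
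|v-v'|&\le3\max\big\{|d_s(v)-d_s(v')|,\ |d_{s'}(v)-d_{s'}(v')|\big\}\qquad(s\ne s').\label{two}
\end{align}
By the inverse function theorem, there is an absolute $\rho\in(0,1/10)$ such that the image of $B_{1/10}$ under $(d_1,d_2)$ contains $[-2\rho,2\rho]^2$.

For small $\delta>0$, a \emph{gadget} consists of the following distinct sites in $B_5$:
\begin{itemize}
\item a \emph{test site} $(s,a)$ within distance $\delta/10$ of $(a\delta-1)n_s$, for each $s$ and each integer $a$ with $|a|\delta\le1/5$;
\item a fixed number of \emph{frame sites}, whose disks cover $B_4\setminus B_\rho$ and miss $B_{\rho/2}$;
\item two \emph{masks} in $B_{1/5}$, and three \emph{dummies} in $B_{5/2}\setminus B_{3/2}$.
\end{itemize}
Each point with $\rho\le|v|\le4$ lies in an open unit disk, centered in $B_4$, whose closure misses $B_{\rho/2}$. A finite subcover gives frame positions that tolerate small displacements. We may take the frame, mask, and dummy positions distinct, independent of $\delta$, and off the lines $\mathbb Rn_s$. Thus a gadget exists as soon as each of $O(1/\delta)$ prescribed disjoint disks of radius $\delta/10$ contains a site.

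The \emph{hole} $O$ is the part of $B_\rho$ not covered by the frame. Each mask covers the hole, and no dummy covers any of it. Outside the hole, every point covered by a test site, mask, or dummy is also covered by the frame.

For $v\in B_{1/10}$, let $H_{s,a}(v)$ be $1$ if the test site $(s,a)$ does \emph{not} cover $v$, and $0$ otherwise. The distance from $v$ to $(t-1)n_s$ decreases in $t$ at rate at least $1/2$. Hence
\begin{equation}\label{threshold}
H_{s,a}(v)=1\ \text{ if }d_s(v)\ge(a+\tfrac14)\delta,\qquad H_{s,a}(v)=0\ \text{ if }d_s(v)\le(a-\tfrac14)\delta.
\end{equation}
It follows that $H_{s,a}(v)=\one[\alpha_s(v)\ge a]$ for an integer $\alpha_s(v)$ with $|\alpha_s(v)-d_s(v)/\delta|\le2$. Let $\mathcal A=\{\alpha(v):v\in O\}\subseteq\mathbb Z^3$. All its elements satisfy $|\alpha_s|\delta\le2\rho$. For a set $S$ of test sites, we regard $H_S=\prod_{i\in S}H_i$ as a function on $\mathcal A$.

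Call $F:\mathbb Z^2\to\mathbb R$ \emph{admissible} if $F(0)=0$ and $|F(a)-F(a')|\le\|a-a'\|_1$ for all $a,a'$.

\begin{lemma}\label{represent}
For each gadget and each $k$, there is a function $b:\mathcal A\to\mathbb R$ with the following property. For every admissible $F$ and every $K\subseteq\mathcal A$ with $|K|\le k$, there are $\lambda_S\ge0$, indexed by the sets of at most three test sites, such that
\begin{gather*}
F(\alpha_1,\alpha_2)+b(\alpha)=\sum_S\lambda_SH_S(\alpha)\qquad(\alpha\in K),\\
\sum_S\lambda_S\le Ck/\delta,\qquad\sum_{S\ni i}\lambda_S\le Ck\quad\text{for every test site }i.
\end{gather*}
\end{lemma}
\begin{proof}
We first expand $F$ with signed coefficients, and then remove the negative ones.

\emph{Step 1: interpolation.} The first two coordinates of the points of $K$ generate a rectangular grid with at most $k$ lines in each direction. Interpolate $F$ bilinearly from the nodes of this grid to its bounding box. Summing first and mixed differences from the lower left corner, we get on $K$
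\[
F=c_0+\sum_ic_iH_i+\sum_{a=(a_1,a_2)}\mu_aH_{1,a_1}H_{2,a_2}.
\]
Here $a$ ranges over the upper right corners of the unit cells in the box, $|c_0|\le C/\delta$, and $|c_i|\le1$. Suppose that the cell of $a$ lies in a grid rectangle of width $g=g(a_1)$ and height $h=h(a_2)$. Then
\[
|\mu_a|\le\frac{2\min\{g,h\}}{gh}=\frac2{\max\{g,h\}}.
\]
Both $\sum_{a_1}1/g(a_1)$ and $\sum_{a_2}1/h(a_2)$ are at most $k$. So the sum of $|\mu_a|$ with $a_1$ fixed, or with $a_2$ fixed, is at most $2k$.

Let $v_a\in B_{1/10}$ be the point with $(d_1,d_2)(v_a)=\delta a$, and let $a_3$ be an integer nearest to $d_3(v_a)/\delta$. By \eqref{two}, fixing $a_1$ and $a_3$ leaves $O(1)$ choices of $a_2$. Hence the sum of $|\mu_a|$ with $a_3$ fixed is at most $C\sum_{a_1}1/g(a_1)\le Ck$.

\emph{Step 2: negative products.} Writing $H_s$ for $H_{s,a_s}$, we have the identity
\[
-H_1H_2=H_1H_3+H_2H_3+1-H_1-H_2-H_3-R_a,\qquad R_a=\prod_sH_s+\prod_s(1-H_s).
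\]
Apply it to every term with $\mu_a<0$. If $R_a(v)\ne0$, then by \eqref{threshold} the three numbers $d_s(v)-d_s(v_a)$ are all at least $-\delta$ or all at most $\delta$. By \eqref{one}, this forces $|v-v_a|\le3\delta$. Thus only $O(1)$ of the functions $R_a$ are nonzero at any point. Since $|\mu_a|\le2$, we obtain on $K$
\begin{equation}\label{expansion}
F=c_0'+\sum_ic_i'H_i+\sum_{|S|=2}\lambda_SH_S+R,
\end{equation}
where $\lambda_S\ge0$ and, for an absolute constant $C_1$,
\[
|c_0'|\le C_1k/\delta,\qquad|c_i'|\le C_1k,\qquad\sum_{|S|=2,\,S\ni i}\lambda_S\le C_1k,\qquad|R|\le C_1.
\]

\emph{Step 3: the remainder.} Order $\mathcal A$ componentwise. If $\alpha(v)\le\alpha(v')$, then $|v-v'|\le12\delta$ by \eqref{one}. So the number $r(\alpha)$ of elements of $\mathcal A$ strictly below $\alpha$ is at most an absolute constant $\nu\ge1$. Let
\[
b_0(\alpha)=2C_1(3\nu)^{r(\alpha)}.
\]
Then $b_0/2\le b_0+R\le3b_0/2$. For $\alpha\in K$, define recursively
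\[
\lambda_\alpha=b_0(\alpha)+R(\alpha)-\sum_{\beta\in K,\ \beta<\alpha}\lambda_\beta.
\]
We claim that $0\le\lambda_\alpha\le3b_0(\alpha)/2$. Indeed, $\beta<\alpha$ implies $r(\beta)<r(\alpha)$. By induction, the subtracted sum therefore lies between $0$ and $\nu\cdot\frac32\,b_0(\alpha)/(3\nu)=b_0(\alpha)/2$, which gives the claim.

On $K$ we now have $(b_0+R)(\alpha)=\sum_{\beta\in K}\lambda_\beta\one[\alpha\ge\beta]$, and $\one[\alpha\ge\beta]=H_{1,\beta_1}H_{2,\beta_2}H_{3,\beta_3}$. These are at most $k$ terms with bounded nonnegative coefficients. Finally, let
\[
b=b_0+C_1k\Big(\frac1\delta+\sum_iH_i\Big),
\]
which depends on neither $F$ nor $K$. Adding $b$ to \eqref{expansion} gives the required representation.
\end{proof}

\subsection{The gap left by $k$-customer inequalities}

For a vector $V$ indexed by $\{0,\dots,G-1\}^2$, let $\|V\|_*$ be the maximum of $\sum_aV_aF(a)$ over admissible $F$. This is a seminorm. A $1$-Lipschitz function on this grid extends to $\mathbb Z^2$ by projecting onto the grid. We need the following form of the Ajtai--Koml\'os--Tusn\'ady lower bound.

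\begin{lemma}\label{akt}
For independent uniform signs $\zeta_a$ and large $G$, we have $\E\|\zeta\|_*\ge cG^2\sqrt{\log G}$.
\end{lemma}
\begin{proof}
The expected length of a shortest matching between two independent samples of $n$ uniform points in $[0,1)^2$ is at least $c\sqrt{n\log n}$ \cite{AKT,BL}. Take $n=G^2$ and scale by $G$. Kantorovich duality and symmetrization give
\[
\E\sup_f\sum_{l=1}^n\zeta_l'f(v_l)\ge cG^2\sqrt{\log G}.
\]
Here the $v_l$ are uniform in $[0,G)^2$, the $\zeta'_l$ are independent signs, and $f$ is $1$-Lipschitz with $f(0)=0$. Rounding the points down changes the sum by at most $2G^2$. If $V_a$ is the sum of the signs rounded to $a$, it follows that $\E\|V\|_*\ge cG^2\sqrt{\log G}$.

Given the points, the $V_a$ are independent and symmetric. Also $\E V_a^4\le6$. Split $V=V'+V''$ with $V'_a=V_a\one[|V_a|\le t]$. The contraction principle \cite[Section~6.7]{Ver} gives $\E\|V'\|_*\le t\,\E\|\zeta\|_*$.

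In the grid graph there is a unit flow $\theta_a$ from $a$ to $0$ with $\|\theta_a\|_2^2\le C\log G$ \cite{CRRST}. The graph has at most $2G^2$ edges, and the $V''_a$ are orthogonal with second moments at most $6/t^2$. Hence
\[
\E\|V''\|_*\le\E\Big\|\sum_aV''_a\theta_a\Big\|_1\le\sqrt2\,G\Big(\sum_a\E(V_a'')^2\|\theta_a\|_2^2\Big)^{1/2}\le\frac CtG^2\sqrt{\log G}.
\]
Taking $t$ to be a large constant proves the lemma.
\end{proof}

\begin{theorem}\label{barrier}
Uniform instances satisfy $\E z\ge cp\sqrt N$, and $\E z_k\ge(c/k)\,p\sqrt{N\log T}$ for every $k\ge2$.
\end{theorem}
\begin{proof}
Let $\delta=T^{-1/3}$. Choose $\lfloor c_1L^2\rfloor$ centers at mutual distance at least $12$, such that the disks of radius $5$ about them lie in $[0,L)^2$. The constant $c_1$ is so small that these disks occupy at most half of the area, and that $p$ facilities suffice to open a frame and three more sites at every center.

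A given center has a gadget with probability at least $1-(C/\delta)e^{-cM\delta^2}\ge3/4$. With probability at least $3/4$, there are at least $p$ sites outside the disks of radius $5$. Thus, counting gadgets only when the latter event occurs, their expected number is at least $cp$.

Condition on the sites. The conditional expectations of $z$ and $z_k$ are nonnegative, because any fixed solution has expected weight zero. So we may assume that there are $p$ outside sites, and it suffices to bound the contribution of each gadget.

We open all frames, and three further sites in each gadget. The remaining facilities are placed at fixed outside sites. A hole can then be covered only from its own gadget. Customers outside the holes have fixed values $x_j\in\{0,1\}$ and contribute zero in expectation.

To bound $z$, open a mask and two dummies if $w(O)>0$, and three dummies otherwise. Since $O\supseteq B_{\rho/2}$, Observation~\ref{moment} shows that the gadget contributes at least $c\sqrt N$.

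To bound $z_k$, set $y_i=1/2$ on the masks and $y_i=\delta/4$ on the test sites, of which there are at most $2/\delta$. Give the dummies equal values that bring the total over these three kinds of sites to $3$. Choose an admissible $F$ for each gadget. For a customer $j$ in its hole, with $\alpha=\alpha(j)$, set
\[
x_j=1-\eta\big(F(\alpha_1,\alpha_2)+b(\alpha)\big),\qquad\eta=c_2\delta/k.
\]
We claim that $(x,y)\in P_k$ if $c_2$ is small. Given $k$ customers, apply Lemma~\ref{represent} in each gadget to those in its hole. Then $\lambda:=\eta\sum_S\lambda_S\le1/2$ and $\eta\sum_{S\ni i}\lambda_S\le\delta/4$. Select the three sites of the gadget as follows.
\begin{itemize}
\item With probability $\eta\lambda_S$, open $S$ and no mask.
\item With probability $\lambda$, open both masks. Open each mask alone with probability $1/2-\lambda$.
\item The event that a mask is open has probability at least $1/2$. On disjoint parts of it, also open one test site, so that every test site has total probability exactly $\delta/4$.
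\item Complete the selection to three sites with a uniformly random set of dummies.
\end{itemize}
The marginals are $y$. Each of the given customers in the hole is uncovered with probability $\eta\sum_S\lambda_SH_S(\alpha(j))=1-x_j$. This proves \eqref{local}.

It remains to choose $F$. Let $G=\lfloor\rho/(6\delta)\rfloor$. For $a\in\{0,\dots,G-1\}^2$, let $O_a$ be the set of $v\in B_{1/10}$ with $(d_1,d_2)(v)/\delta\in a+[\frac14,\frac34]^2$. By \eqref{two}, $O_a\subseteq B_{\rho/2}$. By \eqref{threshold}, $(\alpha_1,\alpha_2)=a$ on $O_a$. The Jacobian of $(d_1,d_2)$ is less than $2$ in absolute value, so $O_a$ has area at least $\delta^2/8$. Hence $V_a=w(O_a)$ satisfies $\E|V_a|\ge c\delta\sqrt N$.

Choose $F$, as a function of $V$, to maximize $-\sum_aV_aF(a)$. The terms with $1-\eta b$ have expectation zero. So do the terms of the customers outside the sets $O_a$, because $F$ does not depend on their weights. Thus the gadget contributes $\eta\,\E\|V\|_*$. The law of $V$ is invariant under sign changes. By Jensen's inequality, the contraction principle, and Lemma~\ref{akt},
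\[
\eta\,\E\|V\|_*\ge\eta\,\big(\min_a\E|V_a|\big)\,\E\|\zeta\|_*\ge\frac ck\,\delta^2G^2\sqrt{N\log G}\ge\frac ck\sqrt{N\log T}.\qedhere
\]
\end{proof}

\section{Delaunay constraints}\label{sec:del}

By Theorem~\ref{barrier}, a bounded ratio requires constraints that link many customers. The constraints \eqref{delcons} do so through the variables $u_\sigma$.

\subsection{Derived constraints}

We use the identity of Naiman and Wynn \cite{NW}. Let $D_i$ be congruent disks with no three centers on a line and no four on a circle. Let $\mathcal D$ be the set of vertices, edges, and triangles of the Delaunay triangulation of the centers. Then
\begin{equation}\label{nw}
\one_{\bigcup_iD_i}=\sum_{\sigma\in\mathcal D}(-1)^{|\sigma|-1}\,\one_{\bigcap_{i\in\sigma}D_i}.
\end{equation}

\begin{proposition}\label{valid}
$X\subseteq P_\D$.
\end{proposition}
\begin{proof}
Take a point of $X$. Enlarge the radius slightly and move the open sites into general position, without changing which customers they cover. Let $u_\sigma=1$ on the Delaunay edges and triangles, and $u_\sigma=0$ otherwise. The equations of \eqref{delcons} follow from \eqref{nw}. The two inequalities follow from Euler's formula.
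\end{proof}

\subsection{How Delaunay constraints strengthen the LP relaxation}

Consider an $(A,M,N)$-instance with $|\E w_j|\le\mu$ for all $j$, and let $s=\sqrt N+\mu N$. We show that, over $P_\D$, the weights can be moved to a bounded number of customers per square at little cost.

Chazelle and Welzl \cite{CW} (see also \cite[Section~5.4]{Mat}) proved that any $n$ points in the plane have a matching, leaving at most one point unmatched, in which every disk separates at most $C\sqrt n$ pairs. It can be found in polynomial time.

\begin{lemma}\label{reps}
For each of the $A$ squares $Q$ and each $q\in\{1,2,4,\dots\}$, there is a map $\pi_q:\J_Q\to\J_Q$ with at most $q$ values such that every disk separates $j$ from $\pi_q(j)$ for at most $CN/\sqrt q$ customers $j$. For $q\ge N$, it is the identity.
\end{lemma}
\begin{proof}
Start from the identity. To obtain $\pi_q$ from $\pi_{2q}$, match the values of $\pi_{2q}$ as above and merge each pair into one of its points. Inductively, each value of $\pi_q$ has at most $2N/q$ preimages. So the step moves at most $C\sqrt q\cdot N/q$ customers across any given circle. These bounds form a geometric series.
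\end{proof}

\begin{lemma}\label{sparse}
For every $\eta>0$ there is a $q=q(\eta)$ and a random vector $w'$, supported on the values of the maps $\pi_q$, such that
\[
\E\max_{(x,y)\in P_\D}|(w-w')^\top x|\le\eta(A+54p)s.
\]
The restriction $w'_Q$ of $w'$ to each square satisfies $\E\|w'_Q\|_1^2\le qs^2$.
\end{lemma}
\begin{proof}
Fix $Q$. For $1\le|\sigma|\le3$, let $h_\sigma(j)=\one[\sigma\subseteq\I_j]$, and define
\[
Z_Q(q)=\max_\sigma\Big|\sum_{j\in\J_Q}w_j\big(h_\sigma(j)-h_\sigma(\pi_q(j))\big)\Big|.
\]
Put $u_{\{i\}}=y_i$. By \eqref{delcons}, every point of $P_\D$ satisfies
\begin{equation}\label{move}
\Big|\sum_{j\in\J_Q}w_j(x_j-x_{\pi_q(j)})\Big|\le Z_Q(q)\sum_{\sigma\subseteq\I_Q}u_\sigma,\qquad\sum_Q\sum_{\sigma\subseteq\I_Q}u_\sigma\le9\cdot6p.
\end{equation}

By Lemma~\ref{reps}, the vectors $h_\sigma-h_\sigma\circ\pi_q$ have at most $CN/\sqrt q$ nonzero entries, all $\pm1$. The families $\{h_\sigma\}$ and $\{h_\sigma\circ\pi_q\}$ have bounded VC dimension, as they come from intersections of at most three disks. Hence these vectors, together with $0$, have Euclidean diameter $d\le C\sqrt Nq^{-1/4}$ and covering numbers $\mathcal N(r)\le(C\sqrt N/r)^C$ for $r\le d$ \cite[Section~8.3]{Ver}.

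Dudley's inequality \cite[Section~8.1]{Ver} bounds the maximum in $Z_Q(q)$ for the centered weights by $C\big(\int_0^d\sqrt{\log\mathcal N(r)}\,dr+td\big)$, with probability at least $1-2e^{-t^2}$. This is at most $C\sqrt Nq^{-1/4}(\sqrt{\log2q}+t)$. The means add at most $C\mu N/\sqrt q$. Taking $t=q^{1/8}$, we get
\begin{equation}\label{tail}
\Pr\big(Z_Q(q)>C_2sq^{-1/8}\big)\le2\exp(-q^{1/4}).
\end{equation}

Let $w^{Q,q}$ be obtained by moving the weight of each $j\in\J_Q$ to $\pi_q(j)$. As in \eqref{aggmoment},
\[
\E\|w^{Q,q}\|_1^2\le(\sqrt{qN}+\mu N)^2\le qs^2.
\]
Fix $q$ with $C_2q^{-1/8}\le\eta$. Let $q_Q$ be the least power of two $q'\ge q$ with $Z_Q(q')\le\eta s$. It exists because $Z_Q(q')=0$ for $q'\ge N$. Set $w'_Q=w^{Q,q}$ if $q_Q=q$, and $w'_Q=0$ otherwise. Applying \eqref{move} with $q_Q$ in each square gives
\[
|(w-w')^\top x|\le54p\eta s+\sum_Q\one[q_Q>q]\,\|w^{Q,q_Q}\|_1.
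\]
By \eqref{tail} and the Cauchy--Schwarz inequality, each term of the sum has expectation at most
\[
s\sum_{q'=2q,4q,\dots}\sqrt{2q'}\exp\big(-\tfrac12(q'/2)^{1/4}\big).
\]
This is at most $\eta s$ if $q$ is large enough.
\end{proof}

\begin{theorem}\label{delaunay}
Every $(A,M,N)$-instance with $|\E w_j|\le\mu$ satisfies $\E z_\D\le C(A+p)(\sqrt N+\mu N)$. For every $\varepsilon>0$ there is a $k$, depending only on $\varepsilon$, such that every such instance satisfies
\[
\E z_{\D,k}\le\E z+\varepsilon(A+p)(\sqrt N+\mu N).
\]
\end{theorem}
\begin{proof}
The first bound follows from Lemma~\ref{sparse} with $\eta=1$, because $z_\D(w')\le\|w'\|_1$.

For the second, take $\eta=\varepsilon/216$. Both $X$ and $P_\D\cap P_k$ lie in $P_\D$. So replacing $w$ by $w'$ changes each of $\E z$ and $\E z_{\D,k}$ by at most $\varepsilon(A+p)s/4$. It remains to prove
\begin{equation}\label{goal}
\E\big(z_k(w')-z(w')\big)\le\varepsilon As/2.
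\end{equation}
Let $B=\lceil18\sqrt q/\varepsilon\rceil$ and $k=qB^6$. If $A\le B^6$, then $w'$ has at most $k$ nonzero entries, and $z_k(w')=z(w')$ by \eqref{local}.

Suppose that $A>B^6$. Tile the plane with blocks of $B\times B$ squares. By averaging over shifts, we may assume that at most $4A/B$ of the $A$ squares lie on the border of their block. Let $\beta$ be the sum of $\|w'_Q\|_1$ over these border squares. For each block, let $K$ be the set of values of $\pi_q$ in its other squares. Then $|K|\le k$, and the customers of $K$ can be covered only from sites in the block.

Take a point of $P_k$ that attains $z_k(w')$. For each block, intersect the random set of \eqref{local} with the block. The expected sizes of these sets add up to $p$. The expected covered $w'$-weights of the sets $K$ add up to at least $z_k(w')-\beta$.

Now choose a distribution on the subsets of the sites of each block so as to maximize the second sum, subject to the first being $p$. This LP has one equation per block and one more. In a basic optimal solution, all blocks but at most one therefore use a single set. In the remaining block the expected size is an integer, and we open any set of that size. Exactly $p$ sites are then open, and so
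\[
z(w')\ge z_k(w')-2\beta-B^2\max_Q\|w'_Q\|_1.
\]
By Lemma~\ref{sparse}, the expected loss is at most $(8A/B+B^2\sqrt A)\sqrt q\,s\le9A\sqrt q\,s/B$. This proves \eqref{goal}.
\end{proof}

\begin{remark}[Size of the formulation]
The proof uses \eqref{local} for at most $|\J|$ nonempty sets $K$. They can be computed in polynomial time without knowing the realized weights. For one $K$, condition \eqref{local} is described exactly by a unit flow in an acyclic network that scans the sites in order. A node records how many sites have been scanned, how many of them are open, and which subset of $K$ they cover. The network has $O(2^k|\I|^2)$ arcs. Hence the guarantee of Theorem~\ref{delaunay} is attained by an LP with $O_\varepsilon((|\I|+|\J|)^3)$ variables and constraints. By the next section, the same holds for Theorem~\ref{main}(iv) with $\kappa$ fixed.
\end{remark}

\section{Results for uniform instances}\label{sec:uniform}

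To transfer the upper bounds to uniform instances, we discard the few squares with unusually many customers or sites.

\begin{proof}[Proof of Theorem~\ref{main}]
Theorems~\ref{presolve} and~\ref{barrier}, together with $z_\TC\ge z_2$ and $z_\D\ge z$, give all the required lower bounds on the expected values. Also $z_\LP\le|\J|\le\kappa pN$.

For the other upper bounds, fix $B\ge54$. Call a square $Q$ \emph{crowded} if it contains more than $BN$ customers, or if the $3\times3$ block centered at $Q$ contains more than $BM$ sites. By the Chernoff bound, this has probability at most $2\cdot2^{-BT}$. Averaging \eqref{aggmoment} over the locations gives $\E W_Q^2\le CT^2N$. Therefore
\[
\E\sum_{Q\text{ crowded}}W_Q\le CL^2\sqrt N\cdot T\,2^{-BT/2}\le Cp\sqrt N/B.
\]
By \eqref{agg}, setting the weights in crowded squares to zero changes each of $\E z$, $\E z_\DR$, $\E z_\TC$, $\E z_\D$, and $\E z_{\D,k}$ by at most this amount. Given the locations, the result is an $(L^2,BM,BN)$-instance with mean-zero weights.

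With $B=54$, Theorems~\ref{presolve}, \ref{tc}, and~\ref{delaunay} now yield
\[
\E z_\DR\le CpT\sqrt N,\qquad\E z_\TC\le Cp\sqrt{N\log T},\qquad\E z\le\E z_\D\le Cp\sqrt N.
\]
For general $B$, Theorem~\ref{delaunay} with accuracy $B^{-3/2}$ gives a $k=k(B)$ with
\[
\E z_{\D,k}-\E z\le Cp\sqrt N/B\le(C/B)\,\E z.
\]
Choosing $B\ge C/\varepsilon$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

We have determined the order of the integrality gap of each relaxation in \cite{Lv} on random planar instances with symmetric weights. The two-customer inequalities reduce the ratio from $T$ to $\sqrt{\log T}$, and no family of valid inequalities on a bounded number of customers achieves a smaller order. The Delaunay constraints make the ratio bounded and lead to an LP of cubic size with ratio $1+\varepsilon$. In this model, a compact formulation can therefore restore the near tightness that negative weights destroy.

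These results are asymptotic. The constants are large, and we have not tested the new formulation computationally. The exact dependence of $\E z_k$ on a growing $k$ remains open. When the mean weight is negative, our guarantees are only additive.

\begin{thebibliography}{99}\small
\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8 (2004), 307--328.
\bibitem{ACCF} S.~Ahn, C.~Cooper, G.~Cornu\'ejols, and A.~Frieze. Probabilistic analysis of a relaxation for the $k$-median problem. \emph{Math. Oper. Res.} 13 (1988), 1--31.
\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984), 259--264.
\bibitem{BK} I.~Benjamini and G.~Kozma. A resistance bound via an isoperimetric inequality. \emph{Combinatorica} 25 (2005), 645--650.
\bibitem{BDW} O.~Berman, Z.~Drezner, and G.~O. Wesolowsky. The maximal covering problem with some negative weights. \emph{Geogr. Anal.} 41 (2009), 30--42.
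\bibitem{BL} S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31 (2021), 2567--2584.
\bibitem{CRRST} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari. The electrical resistance of a graph captures its commute and cover times. \emph{Comput. Complexity} 6 (1996), 312--340.
\bibitem{CW} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4 (1989), 467--489.
\bibitem{CDG} R.~Chen, S.~Dash, and O.~G\"unl\"uk. Multilinear sets with two monomials and cardinality constraints. arXiv:2105.10771, 2021.
\bibitem{CR} R.~Church and C.~ReVelle. The maximal covering location problem. \emph{Pap. Reg. Sci. Assoc.} 32 (1974), 101--118.
\bibitem{CFL} J.-F. Cordeau, F.~Furini, and I.~Ljubi\'c. Benders decomposition for very large scale partial set covering and maximal covering location problems. \emph{European J. Oper. Res.} 275 (2019), 882--896.
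\bibitem{CRH} Y.~Crama and E.~Rodr\'iguez-Heck. A class of valid inequalities for multilinear 0--1 optimization problems. \emph{Discrete Optim.} 25 (2017), 28--47.
\bibitem{DPK} A.~Del Pia and A.~Khajavirad. The multilinear polytope for acyclic hypergraphs. \emph{SIAM J. Optim.} 28 (2018), 1049--1076.
\bibitem{DMW} S.~S. Dey, M.~Molinaro, and Q.~Wang. Approximating polyhedra with sparse inequalities. \emph{Math. Program.} 154 (2015), 329--352.
\bibitem{Edels} H.~Edelsbrunner. The union of balls and its dual shape. \emph{Discrete Comput. Geom.} 13 (1995), 415--440.
\bibitem{HM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM} 32 (1985), 130--136.
\bibitem{Kratky} K.~W. Kratky. The area of intersection of $n$ equal circular disks. \emph{J. Phys. A} 11 (1978), 1017--1024.
\bibitem{Lv} W.~Lv, C.-Y. Yu, J.~Liang, W.-K. Chen, and Y.-H. Dai. Presolving and cutting planes for the generalized maximal covering location problem. arXiv:2409.09834, 2024.
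\bibitem{Mat} J.~Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{NW} D.~Q. Naiman and H.~P. Wynn. Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. \emph{Ann. Statist.} 20 (1992), 43--76.
\bibitem{ReVelle} C.~ReVelle. Facility siting and integer-friendly programming. \emph{European J. Oper. Res.} 65 (1993), 147--158.
\bibitem{Tal} M.~Talagrand. The Ajtai--Koml\'os--Tusn\'ady matching theorem for general measures. In \emph{Probability in Banach Spaces 8}, Birkh\"auser, 1992, 39--54.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
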